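# Loopy Belief Propagation Beyond Gibbs Uniqueness: Bethe Convexity and Fast Mixing at Large Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a fixed point of loopy belief propagation (LBP) describes the true Gibbs measure, without assuming that the computation tree has a single phase. We treat pairwise models with bounded degrees, alphabets and pair potentials. On graphs of large girth, we show that the Bethe free energy is strongly convex in the node marginals, relative to entropy, if and only if the true susceptibility is bounded uniformly over all evidence. The girth needed depends on the constant in whichever condition is assumed, but not on the number of nodes. The two constants are reciprocal up to an error exponentially small in the girth. Under either condition the Gibbs sampler has linear relaxation time, and LBP has a unique fixed point whose mean square error is exponentially small in the girth. The conditions can hold when the computation tree has multiple phases and parallel LBP oscillates.

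## 1 Introduction

Loopy belief propagation (LBP) estimates the marginals of a Gibbs measure by passing messages along the edges of a graph. It is exact on trees and is expected to do well when all cycles are long. Long cycles alone are not enough, since the model may have long range correlations. One would like to tell from the LBP equations themselves whether it does.

Tatikonda and Jordan [20] proved that LBP converges when its computation tree carries a unique Gibbs measure. Later convergence tests [19], error bounds [14] and general proofs of the Bethe formula [10] also rest on the decay of boundary influence on trees. So do the results that pass from tree recursions to fast mixing at large girth, namely [11] for the hard-core model and [7], the closest to ours, for general spin systems. Loop expansions [17] need decay fast enough to outweigh the number of loops.

The computation tree, however, cannot tell a graph from its covers. A spin glass with couplings $\pm J$ has the same tree as a ferromagnet, up to relabeling spins. At degree $d$ this tree has several phases once $J$ exceeds about $1/d$, while the spin glass remains well behaved up to order $1/\sqrt d$. Fast mixing beyond tree uniqueness is known for particular models under sufficient spectral conditions, which need no girth assumption [2, 6, 12]. On random factor graphs, approximate LBP equations follow from an assumed absence of correlations [9]. Convexity of the Bethe free energy gives a unique fixed point [13, 22], but we know of no general result by which it controls the true measure.

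This paper proves such a result, together with its converse. Throughout, degrees, alphabets and pair potentials are bounded, so hard constraints are excluded. The girth $g$ must exceed a constant that depends on these bounds and on the constants in the hypotheses. The results are the following.

- First, suppose the true susceptibility is bounded under every conditioning. Then the Bethe Hessian inverts the true covariance operator, with error exponentially small in $g$ in operator norm (Theorem 4.3).

- Second, suppose the Bethe Hessian is uniformly positive at all LBP fixed points, under every conditioning and every small change of the evidence. Then the true susceptibility is bounded, the Gibbs sampler has linear relaxation time, and LBP has one fixed point, which is accurate in mean square (Theorem 5.1).

- Third, when the evidence is arbitrary the condition is exact. Let $\kappa_B$ be the convexity constant of the Bethe free energy and $\chi_*$ the largest true susceptibility. If either $\kappa_B$ or $1/\chi_*$ is bounded below by a positive constant, then (Theorem 5.2)
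$$\kappa_B\,\chi_*=1+O(e^{-cg}).$$

- Finally, we give testable lower bounds on $\kappa_B$. For Ising couplings $J$, up to corrections of order $\max|J_{ij}|$, it is enough that
$$\lambda_{\max}(J)<1\qquad\text{and}\qquad \max_i\sum_jJ_{ij}^2<\tfrac12 .$$

## 2 Background and the Bethe Hessian

This section defines the true and the approximate quantities that we will compare.

### 2.1 Gibbs Measures and Susceptibility

Let $G=(S,E)$ be a simple graph with $n$ nodes and no cycle shorter than $g$. Node $i$ has neighbor set $\partial i$ and degree $d_i\le\Delta$, where $\Delta\ge3$. It carries a spin $\sigma_i\in\mathcal X_i$, with $2\le|\mathcal X_i|\le q$.

Write $\delta(f)=\max f-\min f$. Each edge has a real potential $\Phi_{ij}$ with $\delta(\Phi_{ij})\le\beta$, and we put $\psi_{ij}=e^{-\Phi_{ij}}$. The *evidence* is a family of functions $h_i:\mathcal X_i\to\mathbb R$. It is defined modulo constants, and no bound is imposed on it.

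**Definition 2.1** *The Gibbs measure with evidence $h$ is*
$$\mu_h(\sigma)=\frac1{Z(h)}\prod_{\{i,j\}\in E}\psi_{ij}(\sigma_i,\sigma_j)\prod_{i\in S}e^{h_i(\sigma_i)} .$$
*A* pinning *of $\mu_h$ is its conditional law given the values of a possibly empty set of spins.*

A pinning is a measure of the same form on the subgraph induced by the free nodes. Distances for a pinning are measured in that subgraph. A function is *supported* in $\Lambda\subset S$ if it depends only on $\sigma_\Lambda$.

Let $B=e^{\Delta\beta}$ and let $\pi_i\propto e^{h_i}$ be a probability vector. The law of $\sigma_i$ given all other spins is within a factor $B$ of $\pi_i$. Averaging and the chain rule give, for disjoint $\Lambda,\Lambda'$,
$$B^{-|\Lambda|}\le\frac{\mu_h(\sigma_\Lambda\mid\sigma_{\Lambda'})}{\prod_{i\in\Lambda}\pi_i(\sigma_i)}\le B^{|\Lambda|}.\tag{1}$$

For a family $p=(p_i)$ of positive probability vectors, let $\mathcal L_p$ be the space of families $x=(x_i)$ of functions $x_i:\mathcal X_i\to\mathbb R$ with $p_i(x_i)=0$. Its norm is given by $\|x\|^2=\sum_ip_i(x_i^2)$.

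**Definition 2.2** *Let $\mu$ have node marginals $p$. Its* covariance operator *on $\mathcal L_p$ and its* susceptibility *are*
$$(Rx)_i=\mathbb E\Big[\sum_ux_u(\sigma_u)\,\Big|\,\sigma_i\Big],\qquad \chi(\mu)=\|R\|=\sup_{x\neq0}\frac{\operatorname{Var}(\sum_ux_u)}{\|x\|^2}.$$
*We write $\bar\chi(\mu)$ for the maximum of $\chi$ over all pinnings of $\mu$, and $\chi_*=\sup_h\chi(\mu_h)$.*

The operator $R$ is positive definite. A bound on $\bar\chi$ is known as spectral independence [3]. Since pinning is a limit of strong evidence, $\bar\chi(\mu_h)\le\chi_*$.

Let $E_v$ be conditional expectation given all spins except $\sigma_v$. The *relaxation time* $t_{\rm rel}$ of the random-scan Gibbs sampler is the least number such that
$$\operatorname{Var}F\le\frac{t_{\rm rel}}n\sum_v\|F-E_vF\|^2\quad\text{for all }F.$$
Unmarked norms of functions are $L^2$ norms. Taking $F=\sum_ux_u$ shows that $\chi\le t_{\rm rel}/n$.

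### 2.2 Fixed Points of LBP

LBP updates messages and forms beliefs by
$$m_{ij}(t)\leftarrow\sum_s\psi_{ij}(s,t)e^{h_i(s)}\prod_{l\in\partial i\setminus j}m_{li}(s),\qquad \hat p_i\propto e^{h_i}\prod_{j\in\partial i}m_{ji},$$
with messages defined up to scale. Its fixed points are the stationary points of the Bethe free energy [25]. Following [23], we parameterize them by their node beliefs.

Put $M_{ij}(a)(s)=\log\sum_t\psi_{ij}(s,t)e^{a(t)}$. The derivative of this map is a stochastic matrix, any two of whose rows have a log ratio of oscillation at most $2\beta$. Such rows are within $\rho=\tanh(\beta/2)$ in total variation. This gives Birkhoff's contraction [5]:
$$\delta\big(M_{ij}(a)-M_{ij}(a')\big)\le\rho\,\delta(a-a').\tag{2}$$
Hence, for any positive $p$, the two equations
$$\alpha_{ij}=\log p_i-M_{ij}(\alpha_{ji}),\qquad \alpha_{ji}=\log p_j-M_{ji}(\alpha_{ij})\tag{3}$$
have a unique solution modulo constants. It defines the *edge belief* $b_{ij}\propto\psi_{ij}e^{\alpha_{ij}(\sigma_i)+\alpha_{ji}(\sigma_j)}$, whose marginals are $p_i$ and $p_j$. The cross ratios of $b_{ij}$ are those of $\psi_{ij}$, so
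$$e^{-2\beta}\le b_{ij}/(p_i\otimes p_j)\le e^{2\beta}.\tag{4}$$

Set $m_{ji}=\exp M_{ij}(\alpha_{ji})$ and, modulo constants,
$$H_i(p)=\sum_{j\in\partial i}\alpha_{ij}-(d_i-1)\log p_i=\log p_i-\sum_{j\in\partial i}\log m_{ji}.\tag{5}$$
Substitution in the update rule shows that LBP fixed points for evidence $h$ correspond bijectively to solutions of $H(p)=h$, and that $p$ is then the belief. The map $H$ is the gradient of the *Bethe free energy*
$$\mathcal F_B(p)=\sum_{\{i,j\}\in E}\ \sum b_{ij}\log\frac{b_{ij}}{\psi_{ij}}-\sum_i(d_i-1)\sum p_i\log p_i .$$
The Bethe estimate of $\log Z(h)$ is $\log Z_B(h)=\sup_p\{\sum_ip_i(h_i)-\mathcal F_B(p)\}$.

### 2.3 The Bethe Hessian

Let $K_{ij}w=\mathbb E_{b_{ij}}[w(\sigma_j)\mid\sigma_i]$, acting on centered functions. Both $K_{ij}$ and its adjoint $K_{ji}$ contract oscillations by $\rho$. The eigenvalues of $K_{ij}K_{ji}$ are therefore at most $\rho^2$, and $\|K_{ij}\|\le\rho$.

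Move $p$ with velocity $\dot p_i=p_if_i$, where $f\in\mathcal L_p$. Differentiating (3) shows that the centered velocities $u_{ij}=\dot\alpha_{ij}$ solve
$$f_i=u_{ij}+K_{ij}u_{ji},\qquad f_j=K_{ji}u_{ij}+u_{ji}.\tag{6}$$
Write the matrix of this system as $I+X_{ij}$. It is symmetric with $\|X_{ij}\|\le\rho$. In particular it is invertible, and $H$ is smooth.

**Definition 2.3** *The* Bethe Hessian *$Q(p)$ is the derivative of $H$, viewed as an operator on $\mathcal L_p$:*
$$(Qf)_i=f_i-\sum_{j\in\partial i}K_{ij}u_{ji},\qquad\text{that is,}\qquad Q=I+\sum_{\{i,j\}\in E}\big((I+X_{ij})^{-1}-I\big).\tag{7}$$
*Each summand acts on the two coordinates of its edge. The* convexity constant *is $\kappa_B=\inf_p\lambda_{\min}(Q(p))$.*

In these coordinates the Hessian of $\sum_i\sum p_i\log p_i$ is the identity. So $\kappa_B$ measures convexity relative to entropy. Formula (7) is a form of the Hessian formula of Watanabe and Fukumizu [22]. When $Q$ is invertible, $Q^{-1}$ is the linear response of the beliefs to the evidence, which is LBP's own estimate of $R$.

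## 3 Bounded Susceptibility and Decay of Correlations

In this section and the next, $\mu=\mu_h$ satisfies $\bar\chi(\mu)\le\eta$. The letters $C,c$ denote positive constants that depend only on $\Delta,q,\beta,\eta$ and may change from line to line.

The two propositions here use known arguments. We include proofs because the constants must not depend on the evidence. The first follows the method of Chen, Liu and Vigoda [8].

**Proposition 3.1** *We have $t_{\rm rel}\le C_Pn$, where $C_P=(2e\Delta B^2)^\eta$.*

**Proof:** Let $U$ contain each node independently with probability $\theta$, and put $V(\theta)=\mathbb E\operatorname{Var}(F\mid U,\sigma_{S\setminus U})$. The adjoint form of Definition 2.2 is $\sum_v\operatorname{Var}\mathbb E[F\mid\sigma_v]\le\chi\operatorname{Var}F$. Applying it to the pinning outside $U$ gives
$$V'(\theta)=\frac1\theta\,\mathbb E\sum_{v\in U}\operatorname{Var}\big(\mathbb E[F\mid\sigma_{S\setminus U},\sigma_v]\,\big|\,\sigma_{S\setminus U}\big)\le\frac\eta\theta V(\theta).$$
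Thus $\operatorname{Var}F=V(1)\le\theta^{-\eta}V(\theta)$.

Given the outside spins, the components of $U$ are independent. By the Efron–Stein inequality, $V(\theta)$ is at most the expected sum of $\mathbb E\operatorname{Var}(F\mid\sigma_{S\setminus\Lambda})$ over the components $\Lambda$. Comparison with the product measure in (1) bounds this term by $B^{2|\Lambda|}\sum_{v\in\Lambda}\|F-E_vF\|^2$. A node lies in at most $(e\Delta)^m$ connected sets of size $m$, so
$$V(\theta)\le\sum_{m\ge1}(e\Delta\theta B^2)^m\sum_v\|F-E_vF\|^2 .$$
Take $\theta=(2e\Delta B^2)^{-1}$. □

We will need a version of this inequality in which the operator is both bounded and local. It comes from the detectability lemma [1], with the proof of [4]. Let $k=2(\Delta+1)$.

**Proposition 3.2** *There are a symmetric operator $0\preceq D\preceq I$ on $L^2(\mu)$ and a constant $c_0\in(0,1]$ with the following properties.*

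*(a) $\operatorname{Var}F\le C\langle F,DF\rangle$ for all $F$.*

*(b) $DF$ is supported within distance $k$ of the support of $F$. Also $\langle F,DF'\rangle=0$ if the supports of $F,F'$ are at distance at least $k$.*

*(c) $|\operatorname{Cov}(F,F')|\le Ce^{-c_0t}\|F\|\|F'\|$ if the supports are at distance at least $t$.*

*(d) $\sum_v\operatorname{Var}\mathbb E[F\mid\sigma_v,\sigma_{\partial v}]\le C\operatorname{Var}F$ for all $F$.*

*The same holds, with the same constants, for every pinning of $\mu$.*

**Proof:** Color $G$ properly with $\Delta+1$ colors and list the nodes $v_1,\dots,v_n$ one color at a time. Put $F_0=F$, $F_t=E_{v_t}F_{t-1}$, $PF=F_n$ and $D=I-P^*P$. Each step is an orthogonal projection, so
$$\sum_t\|F_{t-1}-F_t\|^2=\operatorname{Var}F-\operatorname{Var}PF=\langle F,DF\rangle .$$

The quantity $\|(I-E_v)F_t\|$ is zero just after $v$ is updated. Updating a non-neighbor cannot increase it, because the two projections commute. Updating a neighbor $v_t$ increases it by at most $\|F_{t-1}-F_t\|$. Hence $\sum_v\|(I-E_v)PF\|^2\le\Delta^2\langle F,DF\rangle$. Proposition 3.1 gives $\operatorname{Var}PF\le C_P\Delta^2\langle F,DF\rangle$. This proves (a), and also $\operatorname{Var}PF\le(1-c)\operatorname{Var}F$.

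Let $\Pi$ be the product of the $E_v$ over one color class. It enlarges supports by at most one step. The spins of the class are conditionally independent, so $\mu(FF')=\mu(\Pi F\cdot\Pi F')$ when the supports are disjoint. This proves (b). It also gives $\operatorname{Cov}(F,F')=\operatorname{Cov}(P^mF,P^mF')$ for $m=\lfloor t/k\rfloor$, and (c) follows.

For (d), let $Y_v=\mathbb E[F\mid\sigma_v,\sigma_{\partial v}]-\mu(F)$. By (a) and (b), $\operatorname{Var}\sum_vY_v\le C\sum_v\|Y_v\|^2$. Now apply Cauchy–Schwarz to $\sum_v\|Y_v\|^2=\operatorname{Cov}(F,\sum_vY_v)$. □

## 4 Gibbs Measures on Graphs of Large Girth

We keep the assumption $\bar\chi(\mu)\le\eta$ and take $g$ larger than a suitable constant. The symbol $\varepsilon$ stands for a quantity $Ce^{-cg}$. Let $p$ be the true node marginals of $\mu$, and construct $b_{ij}$, $H$ and $Q$ from this $p$.

### 4.1 Marginals and Messages

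We first show that the true marginals are exact LBP beliefs for slightly different evidence.

**Proposition 4.1** *Uniformly over nodes and spin values,*
$$\mu(\sigma_{\partial v}\mid\sigma_v)=(1+O(\varepsilon))\prod_{j\in\partial v}\mu(\sigma_j\mid\sigma_v).\tag{8}$$
*Moreover the true edge marginals satisfy $\mu_{ij}=(1+O(\varepsilon))b_{ij}$, and $\delta(H_v(p)-h_v)\le\varepsilon$ for every $v$.*

**Proof:** Let $\nu$ be a pinning at $v$. Take $j\in\partial v$, $\Lambda\subset\partial v\setminus j$, and events $\mathcal A,\mathcal A'$ that specify $\sigma_j$ and $\sigma_\Lambda$. In $G-v$ the distance from $j$ to $\Lambda$ is at least $g-2$.

The covariance of the two indicators is unchanged if we replace them by their conditional expectations given the spins outside $j$ and outside $\Lambda$, respectively. By (1), the new functions are bounded by $C\nu(\mathcal A)$ and $C\nu(\mathcal A')$. Their supports are at distance at least $g-4$. Proposition 3.2(c) gives $\nu(\mathcal A\cap\mathcal A')=(1+O(\varepsilon))\nu(\mathcal A)\nu(\mathcal A')$. Induction over the neighbors proves (8).

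The marginal $\mu(\sigma_v,\sigma_{\partial v})$ is exactly $e^{h_v}\prod_j\psi_{vj}$ times a function of $\sigma_{\partial v}$. With $\ell_{vj}=\log(\mu_{vj}/\psi_{vj})$, equation (8) therefore says that
$$\sum_{j\in\partial v}\ell_{vj}(\sigma_v,\sigma_j)-(d_v-1)\log p_v(\sigma_v)-h_v(\sigma_v)\tag{9}$$
is within $O(\varepsilon)$ of a function of $\sigma_{\partial v}$ alone. Taking mixed differences in $\sigma_v$ and $\sigma_j$ shows that on each edge we may write
$$\ell_{ij}=a_{ij}(\sigma_i)+a_{ji}(\sigma_j)+O(\varepsilon).$$

Since $\mu_{ij}$ has marginals $p_i,p_j$, the pair $(a_{ij},a_{ji})$ solves (3) up to $O(\varepsilon)$. By (2), $\delta(a_{ij}-\alpha_{ij})=O(\varepsilon)$. This gives $\mu_{ij}=(1+O(\varepsilon))b_{ij}$. Taking differences in $\sigma_v$ in (9) and using (5) gives the last claim. □

### 4.2 The Response on a Star

On a tree, the conditional expectation of an additive function given a star is again additive. We need an approximate version of this fact in which the errors are small after summation over all stars.

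Decay of correlations does not give this directly. Its rate $c_0$ may be far below the growth rate of the graph, so the small contributions of distant nodes cannot be summed in absolute value. Instead we will move each test function out to a distant sphere, in such a way that test functions with different centers become nearly orthogonal. This is the main step of the paper.

**Proposition 4.2** *Let $x\in\mathcal L_p$ and $F=\sum_ux_u$. There are $p_j$-centered functions $w_{jv}$ and remainders $e_v$ such that*
$$\mathbb E[F\mid\sigma_v,\sigma_{\partial v}]=x_v(\sigma_v)+\sum_{j\in\partial v}w_{jv}(\sigma_j)+e_v,\tag{10}$$
$$\sum_v\|e_v\|^2\le\varepsilon^2\|x\|^2,\qquad\sum_v\sum_{j\in\partial v}\|w_{jv}\|^2\le C\|x\|^2 .$$

**Proof:** We proceed in four steps.

*Step 1: reduction to test functions.* Let $F_v$ be the sum of $x_u$ over $u\notin\{v\}\cup\partial v$, and put $W_v=\mathbb E[F_v\mid\sigma_{\partial v}]$. By the Markov property, the left side of (10) equals $x_v+\sum_{j\in\partial v}x_j+W_v$. Since $\operatorname{Var}F\le\eta\|x\|^2$, Proposition 3.2(d) gives
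$$\sum_v\|W_v\|^2\le C\|x\|^2.\tag{11}$$

Choose a value $s_v$ with $p_v(s_v)\ge1/q$ and let $\nu_v=\mu(\cdot\mid\sigma_v=s_v)$. Let $\bar\nu_v$ be the product of its marginals on $\partial v$. By (1), $\bar\nu_v$ is within a constant factor of the marginal of $\mu$ on $\partial v$.

The space $L^2(\bar\nu_v)$ has an orthonormal basis of at most $q^\Delta$ products
$$\varphi=\prod_{j\in N}a_j(\sigma_j),\qquad N\subset\partial v,\quad\nu_v(a_j)=0,\quad\nu_v(a_j^2)=1.$$
Expand $W_v$ in this basis. The terms with $N=\{j\}$, centered under $p_j$ and added to $x_j$, define $w_{jv}$. Their bound follows from (11). The terms with $|N|\ge2$, centered under $\mu$, make up $e_v$.

By (8), each coefficient satisfies $\bar\nu_v(\varphi W_v)=\nu_v(\varphi F_v)+O(\varepsilon\|W_v\|)$. In view of (11), it is enough to prove
$$\sum_v\nu_v(\varphi_vF_v)^2\le\varepsilon^2\|x\|^2\tag{12}$$
for any choice of one basis function $\varphi_v$ with $|N|\ge2$ at each node of degree at least two.

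*Step 2: moving the test functions outward.* Fix $v$ and work under $\nu_v$. For $t\le g/4$, let $T_j(t)$ be the set of nodes within distance $t$ of $v$ whose shortest path from $v$ starts with $j$. These are the *branches* at $v$. Two different branches are at distance at least $g/2$ in $G-v$, since a shorter connection would close a cycle of length less than $g$.

Fix $\zeta\in(0,1/20]$ with $\Delta^{2\zeta}\le e^{c_0/4}$, and put $r=\lfloor\zeta g\rfloor$. Fix an integer $L\ge1$ for which the factor $Ce^{-c_0L}$ in Proposition 3.2(c) is at most $1/2$. For large $g$ we have $r>L$ and $3r+2k\le g/4$.

Let $\mathcal I_j$ be conditional expectation given the spins in $T_j(r-L)$. Let $\mathcal O_j$ be conditional expectation given the spins outside $T_j(r-1)$. By the Markov property, $\mathcal O_j$ sends functions supported in $T_j(r)$ to functions supported in its level at distance $r$ from $v$. For $j\in N$ define, by alternating the two projections,
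$$y_0=\mathcal O_ja_j,\quad y_1=\mathcal I_jy_0,\quad y_2=\mathcal O_jy_1,\quad\dots,\qquad A_j=\sum_{t=0}^{2g}(-1)^ty_t .$$

All these functions are centered and supported in $T_j(r)$. We have $\|y_0\|^2=\operatorname{Cov}(a_j,y_0)$ and $\|y_{t+1}\|^2=\operatorname{Cov}(y_t,y_{t+1})$. So Proposition 3.2(c) gives $\|y_0\|\le Ce^{-c_0r}$ and $\|y_{t+1}\|\le\|y_t\|/2$. By (1), $\|y_0\|_\infty\le C$, and conditional expectations preserve this bound.

The sums $\mathcal O_jA_j$ and $\mathcal I_jA_j$ telescope to $y_0$ and $y_{2g+1}$. Hence
$$\mathcal O_jA_j=\mathcal O_ja_j,\qquad\|\mathcal I_jA_j\|\le4^{-g},\qquad\|A_j\|\le Ce^{-c_0r},\qquad\|A_j\|_\infty\le Cg.\tag{13}$$
The new test function is
$$\Psi_v=\frac{\mathbf 1\{\sigma_v=s_v\}}{p_v(s_v)}\prod_{j\in N}A_j .$$
It is supported within distance $r$ of $v$ and satisfies $\mu(\Psi_vY)=\nu_v(Y\prod_jA_j)$ for every $Y$. By (13), its $L^2(\mu)$ norm is at most $Cg^\Delta e^{-c_0r}$.

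*Step 3: the two test functions give almost the same value.* Under $\nu_v$, the blocks $T_j(r-1)$, $j\in N$, are independent given the spins outside their union. By the first identity in (13), $\prod_ja_j$ and $\prod_jA_j$ have the same conditional expectation given those spins. Therefore
$$\nu_v(\varphi_vx_u)=\mu(\Psi_vx_u)\qquad\text{whenever }\operatorname{dist}(u,v)>r.$$

For $\operatorname{dist}(u,v)\le r$ we bound the two terms separately. The term $\nu_v(\varphi_vx_u)$ is needed only for $u\notin\{v\}\cup\partial v$. Since $|N|\ge2$, some $j\in N$ has $u\notin T_j(r)$. The factor $a_j$, or $A_j$, is centered, and its support is at distance at least $g/2$ in $G-v$ from the supports of the other factors.

The product of those other factors, including $x_u$, has $L^2(\nu_v)$ norm at most $Cg^\Delta\|x_u\|$. In the first term this follows from (1), as the factors sit at distinct nodes. In the second it follows from (13) and $\nu_v\le q\mu$. By Proposition 3.2(c), each term is at most $Cg^\Delta e^{-c_0g/2}\|x_u\|$ in absolute value.

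A ball of radius $r$ has at most $C\Delta^r$ nodes. Cauchy–Schwarz now gives
$$\sum_v\big|\nu_v(\varphi_vF_v)-\mu(\Psi_vF)\big|^2\le Cg^{2\Delta}\Delta^{2r}e^{-c_0g}\|x\|^2\le\varepsilon^2\|x\|^2.\tag{14}$$

*Step 4: near orthogonality.* We bound $\langle\Psi_v,D\Psi_{v'}\rangle$ in three ranges of $t=\operatorname{dist}(v,v')$.

If $t<L+k$, it is at most $Cg^{2\Delta}e^{-2c_0r}$ in absolute value. For each $v$ there are boundedly many such $v'$.

If $t\ge2r+k$, it is zero by Proposition 3.2(b).

Suppose $L+k\le t<2r+k$. The function $Y=D\Psi_{v'}$ is supported within distance $r+k$ of $v'$, and so within distance $g/4$ of $v$. Choose $j\in N$ whose branch does not contain $v'$. A path of length at most $r+k$ from $v'$ into that branch must pass through $v$. It therefore reaches depth at most $r+k-t\le r-L$.

Thus, under $\nu_v$, the function $Y'=Y\prod_{j'\in N\setminus j}A_{j'}$ is supported in the union of $T_j(r-L)$ and the other branches. Once we also pin $T_j(r-L)$, the supports of $A_j$ and $Y'$ are at distance at least $g/2$. Apply Proposition 3.2(c) to that pinning, average, and use (13):
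$$|\langle\Psi_v,D\Psi_{v'}\rangle|=|\nu_v(A_jY')|\le\big(\|\mathcal I_jA_j\|+Ce^{-c_0g/2}\|A_j\|\big)\|Y'\|\le Cg^{2\Delta}e^{-c_0g/2}.$$
For each $v$ there are at most $C\Delta^{2r}$ such $v'$.

The symmetric matrix $\langle\Psi_v,D\Psi_{v'}\rangle$ therefore has absolute row sums at most
$$Cg^{2\Delta}\big(e^{-2c_0r}+\Delta^{2r}e^{-c_0g/2}\big)\le\varepsilon^2 .$$
By Proposition 3.2(a), $\operatorname{Var}(\sum_vz_v\Psi_v)\le\varepsilon^2\sum_vz_v^2$ for all real $z_v$. Take $z_v=\mu(\Psi_vF)$. Since $F$ is centered,
$$\sum_vz_v^2=\operatorname{Cov}\Big(\sum_vz_v\Psi_v,F\Big)\le\varepsilon\Big(\sum_vz_v^2\Big)^{1/2}\sqrt\eta\,\|x\| .$$
Together with (14), this proves (12). □

### 4.3 Covariances and the Hessian

**Theorem 4.3** *For all $\Delta,q,\beta,\eta$ there are $g_0,C,c>0$ with the following property. Suppose $g\ge g_0$ and $\bar\chi(\mu_h)\le\eta$. Let $p$ be the node marginals of $\mu_h$ and put $\varepsilon=Ce^{-cg}$. Then*
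$$\max_i\delta\big(H_i(p)-h_i\big)\le\varepsilon,\qquad(1-\varepsilon)R^{-1}\preceq Q(p)\preceq(1+\varepsilon)R^{-1}.$$

**Proof:** The first claim is in Proposition 4.1. For the second, let $x\in\mathcal L_p$ and $f=Rx$. Fix $v$ and write $\approx$ for equality up to an $L^2$ error of at most
$$C\|e_v\|+\varepsilon\Big(\|x_v\|+\sum_{j\in\partial v}\|w_{jv}\|\Big).$$

Condition (10) on $(\sigma_v,\sigma_j)$. By Proposition 4.1 and (4),
$$\mathbb E[F\mid\sigma_v,\sigma_j]\approx u'_{vj}(\sigma_v)+w_{jv}(\sigma_j),\qquad u'_{vj}=x_v+\sum_{l\in\partial v\setminus j}K_{vl}w_{lv}.$$
Conditioning further on either spin gives
$$f_v\approx u'_{vj}+K_{vj}w_{jv},\qquad f_j\approx K_{jv}u'_{vj}+w_{jv}.$$

This is the system (6), whose inverse has norm at most $(1-\rho)^{-1}$. So its exact solution has $u_{jv}\approx w_{jv}$. The first of the two relations reads $f_v\approx x_v+\sum_lK_{vl}w_{lv}$. By (7), $(Qf)_v\approx x_v$. At an isolated node this last relation is exact.

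Summing squares over $v$ and using Proposition 4.2 gives $\|QR-I\|\le\varepsilon$. The symmetric operator $R^{1/2}QR^{1/2}$ is similar to $QR$. Its eigenvalues therefore lie in $[1-\varepsilon,1+\varepsilon]$. □

## 5 The Convex Case

So far we have assumed a bound on the true susceptibility. We now derive that bound from the LBP equations. Theorem 4.3 improves a crude bound to a nearly exact one, and this lets us release pinned nodes one at a time without accumulating any loss.

**Definition 5.1** *A model is $(\kappa,\xi)$-stable if the following holds for each of its pinnings. Whenever the evidence at each free node is changed by a function of oscillation at most $\xi$, every LBP fixed point of the resulting model has $Q\succeq\kappa I$.*

**Theorem 5.1** *For all $\Delta,q,\beta$ and $\kappa,\xi>0$ there are $g_0,C,c>0$ with the following property. Let $\mu=\mu_h$ be $(\kappa,\xi)$-stable, let $g\ge g_0$, and put $\varepsilon=Ce^{-cg}$. Then*

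*(a) $\bar\chi(\mu)\le(1+\varepsilon)/\kappa$ and $t_{\rm rel}\le Cn$;*

*(b) LBP has exactly one fixed point, and its beliefs $\hat p$ and the true marginals $p$ satisfy*
$$\frac1n\sum_i\|\hat p_i-p_i\|_{TV}^2\le\varepsilon^2 .$$

**Proof:** Put $\eta=1+2B^4/\kappa$. Choose $g_0$ so that Theorem 4.3 applies with this $\eta$ and gives $\varepsilon\le\min(1,\xi)$. We prove $\chi\le(1+\varepsilon)/\kappa$ for every pinning, by induction on the number of free nodes. With no free nodes there is nothing to prove.

Let $\mu'$ be a pinning with a free node $v$, and obtain $\nu$ by also pinning $v$. By (1) and Bayes' rule, the laws of the remaining spins under $\mu'$ and $\nu$ are within a factor $B^2$ of each other. Hence
$$\operatorname{Var}_{\mu'}\sum_{u\ne v}x_u\le B^2\chi(\nu)\sum_{u\ne v}\operatorname{Var}_\nu x_u\le B^4\chi(\nu)\sum_{u\ne v}\operatorname{Var}_{\mu'}x_u .$$
Adding $x_v$ and using Cauchy–Schwarz gives $\chi(\mu')\le1+B^4\chi(\nu)\le\eta$. All further pinnings are covered by the induction hypothesis, so $\bar\chi(\mu')\le\eta$.

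Theorem 4.3 now applies to $\mu'$. Its marginals are the beliefs of an LBP fixed point for evidence changed by at most $\xi$. By stability, $\kappa I\preceq Q\preceq(1+\varepsilon)R^{-1}$ there. This completes the induction. Proposition 3.1 gives the rest of (a).

For uniqueness we use the degree argument of [22]. Take $\log p$, modulo constants, as coordinates. By (5), $H$ is the identity plus a bounded map, so it has degree one. Its derivative is $Q$. If $h'$ is within $\xi$ of $h$, every preimage of $h'$ has positive Jacobian determinant. So there is exactly one preimage, and it varies smoothly with $h'$.

Follow this preimage as $h'$ moves linearly from $h$ to $H(p)$ in unit time. It travels from $\hat p$ to $p$. Its velocity is described by $f=Q^{-1}\dot h'$, with $\dot h'$ centered, and $\|f\|\le\varepsilon\sqrt n/\kappa$. The total variation speed at node $i$ is at most $\|f_i\|$. Minkowski's inequality proves (b), after enlarging $C$. □

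If the $\delta(h_i)$ are also bounded, (1) bounds all conditional marginals below. With bounded degree and bounded $\bar\chi$, this is the hypothesis of the main theorem of [8], which then gives mixing time $O(n\log n)$.

When all evidence is allowed, the implication can be reversed.

**Theorem 5.2** *For all $\Delta,q,\beta$ and $\kappa>0$ there are $g_0,C,c>0$ with the following property. Let $g\ge g_0$ and $\varepsilon=Ce^{-cg}$. If $\kappa_B\ge\kappa$ or $\chi_*\le1/\kappa$, then*
$$|\kappa_B\,\chi_*-1|\le\varepsilon .$$
*In that case, for every evidence $h$, we have $t_{\rm rel}\le Cn$, conclusion (b) of Theorem 5.1 holds, and $|\log Z(h)-\log Z_B(h)|\le\varepsilon n$.*

**Proof:** We first check that a lower bound on $\kappa_B$ passes to induced subgraphs. Let $p_v$ tend to a point mass at $s$. A centered function $f_v$ has $p_v(|f_v|)\le2\sqrt{1-p_v(s)}\,\|f_v\|$. By (4), $X_{vj}\to0$ for all $j\in\partial v$. The other edge terms in (7) do not involve $p_v$. So on vectors with $f_v=0$ the quadratic form of $Q$ tends to that of $G-v$.

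Consequently, if $\kappa_B\ge\kappa$, every $\mu_h$ is $(\kappa,1)$-stable, and Theorem 5.1 gives $\chi_*\le2/\kappa$. Under either hypothesis, then, $\bar\chi(\mu_h)\le2/\kappa$ for all $h$.

Every positive $p$ is the family of node marginals of some $\mu_h$, by the standard theory of exponential families [21]. Theorem 4.3 gives
$$\frac{1-\varepsilon}{\chi(\mu_h)}\le\lambda_{\min}(Q(p))\le\frac{1+\varepsilon}{\chi(\mu_h)} .$$
Taking infima proves the first claim. In particular $\kappa_B\ge\kappa/4$ for large $g$, so Theorem 5.1 applies to every $h$.

Finally, let $\mathcal F(p)$ be the minimum of $\mathbb E\sum\Phi_{ij}$ minus the entropy, over joint laws with node marginals $p$. It is the Legendre transform of $\log Z$, and its gradient at $p$ is the evidence that produces $p$ [21]. By Theorem 4.3, the gradient of $\mathcal F_B-\mathcal F$ has oscillation at most $\varepsilon$ at each node.

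As $p$ tends to the point mass at a configuration $\sigma$, both functions tend to $\sum\Phi_{ij}(\sigma_i,\sigma_j)$. Integrating along the segment from that point mass gives $|\mathcal F_B-\mathcal F|\le\varepsilon n$ everywhere. Their Legendre transforms obey the same bound. □

**Corollary 5.3** *For a sequence of models with fixed $\Delta,q,\beta$ and girth tending to infinity, the following are equivalent:*

*(1) $\liminf\kappa_B>0$;*

*(2) $\chi_*$ is bounded;*

*(3) $\sup_ht_{\rm rel}=O(n)$.*

*If each model has two LBP fixed points for some evidence, then $\chi_*\to\infty$.*

**Proof:** Theorem 5.2 gives the equivalence of (1) and (2). Applied along subsequences, it gives the last claim. Proposition 3.1 and the inequality $\chi\le t_{\rm rel}/n$ give the equivalence of (2) and (3). □

The positive margin in (1) cannot be replaced by uniqueness of the fixed point. On finite trees the fixed point is always unique, while the susceptibility can be arbitrarily large.

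**Spectral Conditions**

We now give lower bounds on $\kappa_B$. They hold at any girth. Since $(I+X)^{-1}\succeq I-X$, formula (7) yields
$$\langle f,Qf\rangle\ge\|f\|^2-2\sum_{\{i,j\}\in E}\mathbb E_{b_{ij}}[f_if_j].\tag{15}$$
Put $\beta_{ij}=\delta(\Phi_{ij})$. The bound $\|K_{ij}\|\le\beta_{ij}/2$ shows that the Dobrushin condition used in [20], $\max_i\sum_j\beta_{ij}<2$, implies $\kappa_B>0$. We can do better by keeping the cancellations in (15).

**Proposition 5.4** *Let $\lambda$ be the maximum of $-2\sum_{\{i,j\}\in E}y_i^{\mathsf T}\Phi_{ij}y_j$ over vectors $y_i\in\mathbb R^{\mathcal X_i}$ with zero coordinate sums and $\sum_i|y_i|_2^2=1$. Put $\omega_{ij}=e^{2\beta_{ij}}-1-2\beta_{ij}$. Then*
$$\kappa_B\ge1-\frac\lambda2-\frac12\max_i\sum_{j\in\partial i}\omega_{ij}.$$

**Proof:** Write $b_{ij}=e^\ell\,p_i\otimes p_j$. Then $|\ell|\le2\beta_{ij}$ by (4), and $\ell+\Phi_{ij}$ is additive. Also $0\le e^\ell-1-\ell\le\omega_{ij}$. With $y_i=p_if_i$, the centering of $f_i$ and $f_j$ gives
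$$\mathbb E_{b_{ij}}[f_if_j]\le-y_i^{\mathsf T}\Phi_{ij}y_j+\tfrac12\omega_{ij}\|f_i\|\|f_j\| .$$
Since $y_i$ sums to zero, $|y_i|_2^2\le\frac12|y_i|_1^2\le\frac12\|f_i\|^2$. Substitute in (15), noting that $\lambda\ge0$. □

For Ising models, where $\sigma_i=\pm1$ and $\Phi_{ij}=-J_{ij}\sigma_i\sigma_j$, the constants can be improved. Put
$$\theta_{ij}=\tanh J_{ij},\qquad\hat J_{ij}=\tfrac12\sinh2J_{ij},\qquad\gamma_{ij}=\frac{2\theta_{ij}^2}{(1-\theta_{ij}^2)(1-|\theta_{ij}|)},$$
and let $\Gamma=\max_i\sum_j\gamma_{ij}$ and $J_*=\max|J_{ij}|$.

**Proposition 5.5** *For an Ising model, $\kappa_B\ge1-\max\{\Gamma,\ \lambda_{\max}(\hat J)+\Gamma J_*\}$.*

**Proof:** Let $p_i$ have mean $\bar\sigma_i$ and variance $V_i=1-\bar\sigma_i^2$. Write $f_i=z_i(\sigma_i-\bar\sigma_i)/V_i$, so that $\|f_i\|^2=z_i^2/V_i$. On one edge write $b_{ij}\propto(1+s\sigma_i)(1+t\sigma_j)(1+\theta\sigma_i\sigma_j)$, and let $c_{ij}$ be its covariance.

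Inverting the $2\times2$ covariance matrix shows that this edge contributes at least $-2\tilde J_{ij}z_iz_j$ to the quadratic form (7), where
$$\tilde J_{ij}=\frac{c_{ij}}{V_iV_j-c_{ij}^2}=\hat J_{ij}\,\frac{1+\theta st}{1-\theta st}.$$
The last equality follows from
$$c_{ij}=\frac{\theta(1-s^2)(1-t^2)}{(1+\theta st)^2},\qquad V_i=\frac{(1-s^2)(1-\theta^2t^2)}{(1+\theta st)^2},$$
and the symmetric formula for $V_j$. Thus $|\tilde J_{ij}-\hat J_{ij}|\le\gamma_{ij}|st|$.

We also have $|\operatorname{artanh}s-\operatorname{artanh}\bar\sigma_i|\le J_*$. Since $\tanh^2$ is 1-Lipschitz, $s^2\le\bar\sigma_i^2+J_*$, and likewise for $t$. Using $2|stz_iz_j|\le s^2z_i^2+t^2z_j^2$, we get
$$\langle f,Qf\rangle\ge\sum_iz_i^2\Big(\frac1{V_i}-\Gamma\bar\sigma_i^2-\Gamma J_*-\lambda_{\max}(\hat J)\Big).$$
The claim follows from $1+\bar\sigma_i^2\le1/V_i$. □

Fix $0<\tau<1/2$ and take $J_{ij}=\pm\tau/\sqrt d$ on a graph of degree at most $d$. Suppose the matrix of signs has largest eigenvalue at most $2\sqrt{d-1}+2$. Proposition 5.5 then gives $\kappa_B\ge1-2\tau-o(1)$ as $d\to\infty$. Here are two consequences, for $d$ fixed and large enough in terms of $\tau$.

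*Antiferromagnets.* If $d-1$ is a prime congruent to $1$ modulo $4$, there are $d$-regular graphs of arbitrarily large girth with all eigenvalues at least $-2\sqrt{d-1}$ [16]. Give every edge the coupling $-\tau/\sqrt d$. Then Theorem 5.2 applies, for every evidence.

Yet at zero evidence, with all messages proportional to $e^{a\sigma}$, parallel LBP is the map $a\mapsto\operatorname{artanh}(\theta\tanh((d-1)a))$, where $(d-1)\theta<-1$. From every $a\neq0$ it tends to a cycle of period two. By [20], the computation tree has multiple phases. The model itself has bounded susceptibility and linear relaxation time.

*Spin glasses.* Take a random $d$-regular graph with independent uniform signs. With probability tending to one, the signed adjacency matrix has norm at most $2\sqrt{d-1}+1$ [18] and the cycles shorter than $g_0$ are disjoint. The number $m$ of these cycles is bounded in probability [24].

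Delete one edge from each. This changes the norm by at most one, so Theorem 5.2 applies to what remains. Restoring the edges multiplies the measure by a density whose logarithm has oscillation at most $2mJ_*$, and so multiplies $t_{\rm rel}$ by at most $e^{2mJ_*}$. Hence $\sup_ht_{\rm rel}/n$ is bounded in probability. For comparison, the criterion of [12] gives $\tau<1/4$, and [2] improves the corresponding constant to about $0.295$. We do not claim that $1/2$ is optimal.

**Rate of Convergence**

Although parallel LBP may oscillate when $\kappa_B>0$, a damped update of the beliefs reaches the fixed point. By (7), $Q\preceq\bar\lambda I$ with $\bar\lambda=1+\Delta\rho/(1-\rho)$. Given $p$, compute the messages from (3) and set
$$p_i'\propto p_i^{\,1-1/\bar\lambda}\Big(e^{h_i}\prod_{j\in\partial i}m_{ji}\Big)^{1/\bar\lambda}.$$
This is mirror descent, and the next bound is its standard rate under relative smoothness [15]. Write $\mathrm{KL}$ for relative entropy summed over the nodes.

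**Proposition 5.6** *If $\kappa_B>0$, then $\mathrm{KL}(\hat p\,\|\,p')\le(1-\kappa_B/\bar\lambda)\,\mathrm{KL}(\hat p\,\|\,p)$, where $\hat p$ is the belief at the LBP fixed point.*

**Proof:** Let $\mathcal G(p)=\mathcal F_B(p)-\sum_ip_i(h_i)$. The update is $\log p'=\log p-\nabla\mathcal G(p)/\bar\lambda$, modulo constants. Using the upper bound on $Q$, then the update, then the lower bound on $Q$,
$$\begin{aligned}\mathcal G(p')&\le\mathcal G(p)+\nabla\mathcal G(p)\cdot(p'-p)+\bar\lambda\,\mathrm{KL}(p'\|p)\\&=\mathcal G(p)+\nabla\mathcal G(p)\cdot(\hat p-p)+\bar\lambda\,\mathrm{KL}(\hat p\|p)-\bar\lambda\,\mathrm{KL}(\hat p\|p')\\&\le\mathcal G(\hat p)+(\bar\lambda-\kappa_B)\,\mathrm{KL}(\hat p\|p)-\bar\lambda\,\mathrm{KL}(\hat p\|p').\end{aligned}$$
Since $\hat p$ minimizes $\mathcal G$, the claim follows. □

## 6 Conclusions

For pairwise models with bounded degrees, alphabets and interactions on graphs of large girth, the Bethe free energy decides whether the true susceptibility is bounded uniformly over all evidence. When it is, the Gibbs sampler relaxes in linear time and the unique LBP fixed point is accurate in mean square. The criterion concerns the finite graph, and it can hold when the computation tree has several phases.

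The results have limits. The girth constant given by the proof is very large. The bound on beliefs is an average over nodes. For a single fixed evidence we have shown only that stability is sufficient. We have not treated hard constraints.
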